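# A Logarithmic Threshold for Strong Convergence of the Cyclic Self-Adaptive Algorithm for Affine Multiple-Sets Split Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Self-adaptive step sizes free the cyclic algorithm for split common fixed point problems from knowledge of the operator norm, but they may be unbounded. We study how fast they can grow before strong convergence is lost, when the fixed point sets are affine and no viscosity term is used. Let the $n$th step size be truncated at a nondecreasing level $L_n$. For consistent problems with linearly regular demicontractive operators, the iterates converge strongly to the nearest solution if $\sum 1/(n\sqrt{L_n})=\infty$. If instead $\sum(\log(2+L_n))^{7/2}/(n\sqrt{L_n})<\infty$, then for each relaxation parameter in $(0,2)$ there are sixteen linear operator equations and a starting point for which the truncation is never active and convergence is only weak. Thus, for sixteen or more constraints, the critical growth is $(\log n)^2$, up to a power of $\log\log n$.

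**Keywords:** self-adaptive step size; multiple-sets split common fixed point problem; demicontractive operators; Landweber–Kaczmarz method; strong convergence

**MSC:** 47H09; 47J25; 65J20

## 1. Introduction

The split feasibility problem of Censor and Elfving [1] couples convex constraints in two spaces through a linear operator. Its multiple-sets version [2] arose in radiation therapy planning, and Censor and Segal [3] replaced the convex sets by fixed point sets. We consider the problem of finding $z\in H_1$ such that

$$Az\in\bigcap_{j=1}^M\operatorname{Fix}(T_j),\tag{1}$$

where $A:H_1\to H_2$ is a bounded linear operator between real Hilbert spaces and the $T_j$ are demicontractive. The solution set is denoted by $\Gamma$.

The methods of [3,4] need a bound for $\|A\|$. López et al. [5] avoided this by using a step size of Polyak type [6], and Cui and Wang [7] adapted it to demicontractive operators. In the cyclic order $j(n)=(n\bmod M)+1$, the iteration is

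$$x_{n+1}=x_n-\rho_nA^*r_n,\qquad r_n=(I-T_{j(n)})Ax_n,\qquad \rho_n=\min\Big\{L_n,\ \gamma_{j(n)}\frac{\|r_n\|^2}{\|A^*r_n\|^2}\Big\},\tag{2}$$

with $\rho_n=0$ if $r_n=0$. The $\gamma_j$ are relaxation parameters, and $L_n=\infty$ gives the untruncated rule.

Gupta, Postolache, Nandal and Chugh [8] obtained strong convergence for the untruncated rule by adding a viscosity term. For general convex sets, Hundal's example [9] explains why such modifications are used. Affine sets behave better. Cyclic projections onto them converge strongly [10,11], as does the Landweber–Kaczmarz method with a small constant step [12]. For self-adaptive steps and systems of equations, Leitão and Svaiter [14] proved weak convergence. Following [13], they obtained strong convergence by truncating the steps at a constant level. This leaves the question of how much of the freedom of a self-adaptive step is compatible with strong convergence.

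We give two nearly matching tests, for positive nondecreasing $L_n$:

$$\sum_{n\ge1}\frac1{n\sqrt{L_n}}=\infty,\tag{3}$$

$$\sum_{n\ge1}\frac{(\log(2+L_n))^{7/2}}{n\sqrt{L_n}}<\infty.\tag{4}$$

Under (3), the iteration converges strongly whenever $\Gamma\ne\emptyset$ and the $T_j$ are linearly regular with affine fixed point sets (Theorem 1). Under (4), it can fail to do so for projections onto sixteen linear subspaces (Theorem 2). For $L_n$ of order $(\log n)^2(\log\log n)^p$, the first test applies when $p\le2$ and the second when $p>9$.

Most of the work is in Theorem 2. As in the examples of Hundal [9], Paszkiewicz [16], Kopecká and Müller [17], and Kopecká and Paszkiewicz [18], the iterates follow quarter circles joining orthonormal vectors. The use of widely separated time scales also comes from [16–18]. Here, however, the order is cyclic, the algorithm chooses the steps, and the steps must stay small. We first construct a network that makes a quarter turn with error $O(\delta)$, using weights between $1$ and about $\delta^{-2}$. It borrows the idea of a switched capacitor from circuit design. We then show how prescribed step sizes can be made exactly self-adaptive by enlarging the space.

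## 2. Preliminaries

We write $P_Q$ for the metric projection onto $Q$. The letters $C,c$ denote positive constants that may change from line to line. They are absolute in Lemmas 2 and 3. We identify $\mathbb R^2$ with $\mathbb C$, with imaginary unit $\mathrm i$. Linearity, adjoints and inner products are always real.

**Definition 1.** *Let $T:H\to H$ have a fixed point, and let $\mu<1$. Then $T$ is called*

1. *$\mu$-demicontractive if $\langle y-Ty,y-q\rangle\ge\frac{1-\mu}2\|y-Ty\|^2$ for all $y\in H$ and $q\in\operatorname{Fix}(T)$;*
2. *linearly regular if there is $\kappa$ such that $\operatorname{dist}(y,\operatorname{Fix}(T))\le\kappa\|y-Ty\|$ for all $y\in H$.*

A metric projection has both properties, with $\mu=-1$ and $\kappa=1$.

**Lemma 1** (Hardy's inequality [20])**.** *For nonnegative numbers $a_i$,*
$$\sum_{n\ge1}\Big(\frac1n\sum_{i<n}a_i\Big)^2\le4\sum_{i\ge0}a_i^2.$$

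**Definition 2.** *For an integer $d\ge2$, put*
$$\delta=2^{-d},\qquad \ell=4^dd^7,\qquad R=d\ell.$$
*The network of depth $d$ has an input $\xi\in\mathbb C$ and complex variables, called nodes,*
$$z_0,\dots,z_d\quad\text{and}\quad y_{a,1},y_{a,2},y_{a,3}\quad(1\le a\le2d).$$
*For $a=2s-1+\iota$, with $1\le s\le d$ and $\iota\in\{0,1\}$, put*
$$\omega_a=\exp(-\mathrm i\pi\iota2^{-s-1}),\qquad y_{a,0}=\omega_az_{s-1},\qquad y_{a,4}=z_s.$$
*Each $z_s$ has mass $R^{4d+2}$. The nodes $y_{a,1},y_{a,2},y_{a,3}$ have masses $R^{2a},R^{4d},R^{2(2d+1-a)}$, respectively. The energies of the network are*
$$\mathcal E_0=|z_0-\xi|^2+(\operatorname{Im}z_d)^2,\qquad \mathcal E_r=\sum_{a=1}^{2d}|y_{a,r}-y_{a,r-1}|^2\quad(1\le r\le4).$$

Thus two branches, each with four edges, join $z_{s-1}$ to $z_s$. We call $|z_0-\xi|^2$ the gate term. Write $z=(z_v)$ for the vector of all nodes and $c_v$ for their masses. Given periodic, piecewise constant weights $u_0,\dots,u_4\ge1$, put $\mathcal E=\sum_ru_r\mathcal E_r$. For a constant input $\xi$, consider

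$$c_v\dot z_v=-\tfrac12\nabla_{z_v}\mathcal E(\xi,z).\tag{5}$$

Every node is joined to the input by at most $4d+1$ edges, so

$$|z_v|\le|\xi|+\sqrt{(4d+1)\mathcal E(\xi,z)}.\tag{6}$$

Hence the period map of (5) is a strict contraction in the norm $(\sum c_v|z_v|^2)^{1/2}$. There is therefore a unique periodic solution, linear in $\xi$, which we call the *response*.

The velocity of a node is a positive combination of vectors pointing towards rotated copies of its neighbours, together with $-\mathrm i\operatorname{Im}z_d$ in the case of $z_d$. So the set $\{\max_v|z_v|\le|\xi|\}$ is invariant, and the response satisfies

$$|z_v|\le|\xi|.\tag{7}$$

Each node occurs in at most four terms. If all weights are at most $\ell$, this gives

$$c_v|\dot z_v|\le2\sqrt{\ell\mathcal E}.\tag{8}$$

**Definition 3.** *Let $0\le\nu<2^d$ have binary expansion $\nu=\sum_s\iota_s2^{d-s}$, and call the branches $a_s=2s-1+\iota_s$ selected. Schedule $\nu$ is the following choice of weights. We take $u_0=\ell$. One period consists of $d$ slots of length $\Theta=2R^{4d+1}$. During slot $s$, each of the pairs $(u_1,u_2)$ and $(u_3,u_4)$ alternates between $(\ell,1)$ and $(1,\ell)$, with respective half-periods*
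$$P=R^{2a_s-1},\qquad P'=R^{2(2d+1-a_s)-1}.$$
*With a bar denoting the average of the response over one period, put*
$$D_\nu(\xi)=\overline{\mathcal E(\xi,z)},\qquad G_\nu\xi=\ell\,\overline{(\xi-z_0)},\qquad\zeta_\nu=e^{\mathrm i\pi\nu\delta/2}.$$

Note that $\prod_s\omega_{a_s}=\zeta_\nu^{-1}$. The next lemma says that schedule $\nu$ strongly resists inputs orthogonal to $\zeta_\nu$, and hardly resists $\zeta_\nu$ itself.

**Lemma 2.** *Write $D,G,\zeta$ for $D_\nu,G_\nu,\zeta_\nu$. For every $\xi\in\mathbb C$:*

1. *$\langle G\xi,\xi\rangle=D(\xi)$, and both $|G\xi|^2$ and $|G^*\xi|^2$ are at most $\ell D(\xi)$;*
2. *$D(\xi)\ge c\,\ell d^{-2}(\operatorname{Im}(\xi/\zeta))^2$;*
3. *$D(\zeta)\le Cd$.*

**Proof.** Let $\mathcal E[\cdot,\cdot]$ be the symmetric bilinear form of $\mathcal E$.

1. By (5), $\mathcal E[(\xi,z),(0,z)]=-\sum c_v\langle\dot z_v,z_v\rangle$, which has mean zero. Hence $D(\xi)$ is the mean of $\mathcal E[(\xi,z),(\xi,0)]$, namely $\langle G\xi,\xi\rangle$. The Cauchy–Schwarz inequality gives $|G\xi|^2\le\ell D(\xi)$. This is equivalent to $\|I-2G/\ell\|\le1$, so it also holds for $G^*$.

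2. Write $D=D(\xi)$, and let $D^s$ be the mean energy in slot $s$, so that $\sum_sD^s=dD$. In this slot consider $f=y_{a_s,r}-y_{a_s,r-1}$ with $r\in\{1,2\}$. Both nodes involved have mass at least $RP$. By (8),
$$|\dot f|\le\frac{4\sqrt{\ell\mathcal E}}{RP}.$$
The slot splits into windows $J$ of length $2P$, and $u_r=\ell$ on one half $J'$ of each window. Comparing values of $f$ at distance $P$ gives
$$\int_J|f|^2\le3\int_{J'}|f|^2+2P^2\int_J|\dot f|^2\le\frac C\ell\int_J\mathcal E.$$
The same argument, with $P'$, applies to $r=3,4$. Adding the four edges, we see that $z_s-\omega_{a_s}z_{s-1}$ has root mean square at most $C\sqrt{D^s/\ell}$ in slot $s$.

By (8), the oscillation of each $z_s$ over a full period is at most
$$2d\Theta R^{-4d-2}\sqrt{\ell D}=4\sqrt{D/\ell}.$$
Also, $z_0-\xi$ and $\operatorname{Im}z_d$ have root mean square at most $\sqrt{D/\ell}$. Summing along the selected branches at one fixed time, we obtain
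$$|\operatorname{Im}(\xi/\zeta)|\le C\sum_s\sqrt{D^s/\ell}+Cd\sqrt{D/\ell}\le Cd\sqrt{D/\ell}.$$

3. We construct a periodic trial function $\tilde z$. Put $\tilde z_0=\zeta$ and $\tilde z_s=\omega_{a_s}\tilde z_{s-1}$, so that $\tilde z_d=1$. Give the three nodes of branch $a_s$ the constant value $\tilde z_s$.

Now let $a$ be an unselected branch. Its end values $\alpha=\tilde y_{a,0}$ and $\beta=\tilde y_{a,4}$ have modulus one. In each slot $s$, define its nodes as follows.

- If $a<a_s$, put $\tilde y_{a,2}=\tilde y_{a,3}=\beta$. Let $\tilde y_{a,1}$ equal $\alpha$ when $u_1=\ell$ and $\beta$ when $u_2=\ell$. This node has mass at most $P/R$.
- If $a>a_s$, put $\tilde y_{a,1}=\tilde y_{a,2}=\alpha$. Let $\tilde y_{a,3}$ equal $\alpha$ when $u_3=\ell$ and $\beta$ when $u_4=\ell$. This node has mass at most $P'/R$.

At any time only one edge of the branch has a nonzero difference, and that edge has weight one.

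We make the function continuous in two stages. First, replace each jump inside a slot by a linear transition occupying the fraction $1/\ell$ of the next half-period. Second, on the first $\Theta/\ell$ units of each slot, interpolate all three nodes linearly from their final values in the previous slot.

The transitions of a branch occupy a fraction at most $C/\ell$ of the time, and during them its energy is at most $16\ell$. Each moving node satisfies $c_v|\dot{\tilde z}_v|\le2\ell/R=2/d$. Consequently,
$$\overline{\mathcal E(\zeta,\tilde z)}\le Cd,\qquad\sum_vc_v|\dot{\tilde z}_v|\le6.$$
Let $\chi=z-\tilde z$, where $z$ is the response to $\zeta$. Testing (5) with $\chi$ and using periodicity gives
$$\overline{\mathcal E(0,\chi)}=-\overline{\mathcal E[(\zeta,\tilde z),(0,\chi)]}-\overline{\sum_vc_v\langle\dot{\tilde z}_v,\chi_v\rangle}\le C\sqrt{d\,\overline{\mathcal E(0,\chi)}},$$
where the last sum is estimated by (6). Thus $\overline{\mathcal E(0,\chi)}\le Cd$, and the triangle inequality gives $D(\zeta)\le Cd$. □

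**Lemma 3.** *Let $h=d^3/\ell$ and $S_\nu=e^{-hG_\nu}$. For all sufficiently large $d$,*
$$|S_{2^d-1}\cdots S_1S_0(1)-\mathrm i|\le C\delta.$$

**Proof.** We omit the index $\nu$ at first. By Lemma 2, the semigroups $e^{-sG}$ and $e^{-sG^*}$ are nonexpansive, and
$$h|G\zeta|+h|G^*\zeta|\le C\delta,\qquad hD(\zeta)\le C\delta^2,\qquad hD(\mathrm i\zeta)\ge cd.$$
It follows that $|S\zeta-\zeta|+|S^*\zeta-\zeta|\le C\delta$ and
$$|1-\langle S\zeta,\zeta\rangle|=\Big|\int_0^h\langle G\zeta,e^{-sG^*}\zeta\rangle\,ds\Big|\le hD(\zeta)+h^2|G\zeta||G^*\zeta|\le C\delta^2.$$
In the basis $(\zeta,\mathrm i\zeta)$, the matrix $hG$ is within $C\delta$ of $\operatorname{diag}(0,hD(\mathrm i\zeta))$. Hence $|S(\mathrm i\zeta)|\le e^{-cd}+C\delta\le1/2$.

Write $S_{\nu-1}\cdots S_0(1)=(p_\nu+\mathrm iq_\nu)\zeta_\nu$. Consecutive bases differ by the angle $\pi\delta/2$, so
$$|q_{\nu+1}|\le\tfrac12|q_\nu|+C\delta,\qquad|p_{\nu+1}-p_\nu|\le C(\delta^2+\delta|q_\nu|).$$
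Since $(p_0,q_0)=(1,0)$, we get $|q_\nu|\le C\delta$ and $|p_\nu-1|\le C\nu\delta^2$. Take $\nu=2^d$, for which $\zeta_\nu=\mathrm i$. □

The last lemma turns an approximate iteration with prescribed steps into an exact iteration with self-adaptive steps.

**Lemma 4.** *Let $0<\gamma<2$, $m\ge1$ and $M=2m+2$. Put $\theta=1-\gamma$ if $\gamma<1$, and $\theta=1$ otherwise. Let the integer $t_0$ be sufficiently large, depending only on $\gamma$ and $m$.*

*Let $B_1,\dots,B_m$ be bounded positive semidefinite self-adjoint operators on a separable Hilbert space $H$, with sum $B$. Assign step $n\ge0$ to round $t=t_0+\lfloor n/M\rfloor$. Let the pairs $(F_n,\rho_n)$ of round $t$ be, in order,*

$$(B,\tfrac14),\ (B_1,\tau_1),\ (B_1,\theta\tau_1),\ \dots,\ (B_m,\tau_m),\ (B_m,\theta\tau_m),\ (B,\tfrac14),\tag{9}$$

*where $\tau_j=\tau_j(t)\ge1/4$. Suppose that a sequence $x_{n+1}=x_n-\rho_nF_nx_n+\varepsilon_n$ is not Cauchy, and that, for all $j$ and all $n$ in round $t$:*

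*(a) $\|x_n\|\le1$, $\rho_n\le t^{0.01}$ and $\|B_jx_n\|\le t^{-0.97}$;*

*(b) $E_j:=\langle B_jx,x\rangle\ge t^{-1.1}$, where $x$ is the first iterate of the round;*

*(c) $\|\varepsilon_n\|\le t^{-10}$, and $\langle\varepsilon_n,x_l\rangle=0$ for $l>n$.*

*Then there are bounded operators $A_1,\dots,A_M$ between separable Hilbert spaces and a non-Cauchy sequence $\{\hat x_n\}$ such that, for $j=j(n)$, we have $A_j\hat x_n\neq0$ and*
$$\hat x_{n+1}=\hat x_n-\rho_nA_j^*A_j\hat x_n,\qquad\rho_n=\gamma\frac{\|A_j\hat x_n\|^2}{\|A_j^*A_j\hat x_n\|^2}.$$

**Proof.** Put $\Delta_n=x_n-x_{n+1}$ and $E=\sum_jE_j$. Let $E_{(n)}$ be $E$ for the first and last steps of a round, and $E_j$ for the two steps using $B_j$. By (a) and (c), $\|\Delta_n\|=O(t^{-0.96})$, and each $\langle B_jx_n,x_n\rangle$ changes by $O(t^{-1.93})$ per step. Therefore

$$\sigma_n:=\gamma\langle\Delta_n,x_n\rangle-\|\Delta_n\|^2=\gamma\rho_nE_{(n)}+O(t^{-1.9}).\tag{10}$$

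By (b), the error term is an arbitrarily small fraction of every $E_j$ when $t_0$ is large.

*Step 1. We cancel $\sigma_n$.* We add to the iterates temporary vectors, called markers, which are orthogonal to $H$ and to each other. Each round uses new markers, as follows.

| Step | Removes | Creates |
|---|---|---|
| first | $q$ | $p,a_1,\dots,a_m$ |
| $(B_j,\tau_j)$ | $a_j$ | $b_j$ |
| $(B_j,\theta\tau_j)$ | $b_j$ | $g_j$ |
| last | $p,g_1,\dots,g_m$ | $q$ of the next round |

We use the same letter for a marker and for its squared length. Let $w_n$ and $w_n'$ be the sums of the markers removed and created at step $n$. Put $S=\gamma E/4$, start with $q=S$, and always take $a_j=\gamma^2E_j/8$. The remaining squared lengths are determined successively by

$$\|w_n'\|^2=\sigma_n-(1-\gamma)\|w_n\|^2.\tag{11}$$

We claim that they are positive, and that

$$p,q\ge cE,\qquad a_j,b_j\ge cE_j.\tag{12}$$

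Note that $\sum_ja_j=\gamma S/2<S$. If $\gamma\ge1$, then $\|w'_n\|^2\ge\sigma_n$, and the claim follows from (10).

Let $\gamma<1$. Then (10) and (11) give
$$b_j\ge cE_j,\qquad g_j=(1-\gamma)^2a_j+O(t^{-1.9})\in(0,a_j).$$
Assume inductively that $\gamma S/2\le q\le(1+\gamma/8)S$. The first step gives $p\ge\gamma S/4$ and
$$p+\sum_jg_j\le p+\sum_ja_j\le S+O(t^{-1.9}).$$
The next $q$ therefore lies between $\gamma S-O(t^{-1.9})$ and $S+O(t^{-1.9})$. Since $S$ changes by $O(t^{-1.9})$ per round, the induction continues. This proves (12).

By (10)–(12) and $\rho_n\ge\theta/4$,

$$\|w_n\|^2\ge ct^{-1.1},\qquad\|w_n\|^2+\|w_n'\|^2\le C\rho_n\|w_n\|^2.\tag{13}$$

Let $\hat x_n$ be $x_n$ plus the markers present before step $n$. Put $\hat\Delta_n=\hat x_n-\hat x_{n+1}=\Delta_n+w_n-w'_n$. Equation (11) says that

$$\|\hat\Delta_n\|^2=\gamma\langle\hat\Delta_n,\hat x_n\rangle.\tag{14}$$

Hence $\|\hat x_n\|^2-\|\hat x_{n+1}\|^2=(2/\gamma-1)\|\hat\Delta_n\|^2$, so $\hat\Delta_n\to0$. The markers thus tend to zero, and $\{\hat x_n\}$ is not Cauchy. Every marker is present in fewer than $M$ iterates. So, for $l\equiv n\pmod M$,

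$$\langle\hat\Delta_n,\hat x_l\rangle=\rho_n\langle F_nx_n,x_l\rangle-\langle\varepsilon_n,x_l\rangle+\mathbf 1_{l=n}\|w_n\|^2.\tag{15}$$

*Step 2. We remove the errors by changing the inner product.* Let $v=\sum\alpha_n\hat x_n$ be a finite sum, and number the positions in a round by $0,\dots,M-1$. The markers $q,a_j,b_j,p$ are present at the positions
$$\{0\},\quad\{1,\dots,2j-1\},\quad\{2j\},\quad\{1,\dots,M-1\},$$
respectively. By (12), the sum of the coefficients over any one of these sets has modulus at most $Ct^{0.55}\|v\|$. Each coefficient is a signed combination of at most three such sums. Hence

$$|\alpha_n|\le Ct^{0.55}\|v\|.\tag{16}$$

In particular, the $\hat x_n$ are linearly independent. Define a symmetric bilinear form on their span by
$$[\hat x_{n+1},\hat x_l]=\langle\hat x_{n+1},\hat x_l\rangle-\langle\varepsilon_n,x_l\rangle\qquad(l<n,\ l\equiv n\bmod M),$$
leaving the inner products of all other unordered pairs unchanged. By (c) and (16),
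$$\big|[v,v]-\|v\|^2\big|\le C\sum_{t\ge t_0}t^{-10}\,t^{2.1}\|v\|^2\le\tfrac12\|v\|^2.$$
So $[\cdot,\cdot]$ is an equivalent inner product. Let $\hat H$ be the completion.

In a modified pair, the larger index exceeds the smaller by one of $M+1,2M+1,\dots$. Thus (14) remains valid in $\hat H$. Since $M\ge3$, formula (15) changes only for $l<n$, where its error term is cancelled. For $l>n$ that term is already zero by (c). We obtain

$$[\hat\Delta_n,\hat x_l]=\rho_n\langle F_nx_n,x_l\rangle+\mathbf 1_{l=n}s_n\qquad(l\equiv n\bmod M),\tag{17}$$

where $s_n=\|w_n\|^2-\langle\varepsilon_n,x_n\rangle\ge\|w_n\|^2/2$.

*Step 3. We define the operators.* Fix $j\in\{1,\dots,M\}$ and consider only indices with $j(n)=j$. They share one operator $F_n=F$. With orthonormal vectors $f_n$ in a new space, put
$$\hat r_n=F^{1/2}x_n\oplus\sqrt{s_n/\rho_n}\,f_n.$$
By (17), $\langle\hat r_n,\hat r_l\rangle=[\hat\Delta_n/\rho_n,\hat x_l]$.

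For a finite sum $r=\sum\alpha_n\hat r_n$, we have
$$\sum\alpha_n\frac{\hat\Delta_n}{\rho_n}=F\sum\alpha_nx_n-\sum\alpha_n\frac{\varepsilon_n}{\rho_n}+\sum\alpha_n\frac{w_n-w_n'}{\rho_n}.$$
The first term has norm at most $\|F\|^{1/2}\|r\|$. The second has norm at most $C\|r\|$, by (c), (13) and $|\alpha_n|\le\sqrt{\rho_n/s_n}\,\|r\|$. The third is an orthogonal sum, and by (13) its squared norm is at most $C\sum\alpha_n^2s_n/\rho_n\le C\|r\|^2$.

Hence $\hat r_n\mapsto\hat\Delta_n/\rho_n$ extends to a bounded operator from the closed span of the $\hat r_n$ into $\hat H$. Let $A_j$ be its adjoint. Then $\langle A_j\hat x_l,\hat r_n\rangle=\langle\hat r_l,\hat r_n\rangle$ for all these $n$. So $A_j\hat x_l=\hat r_l\neq0$ and $\hat\Delta_l=\rho_lA_j^*A_j\hat x_l$. Finally, (14) gives the formula for $\rho_l$. □

## 3. Main Results

We first give the sufficient condition, and then show that it is nearly necessary.

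**Theorem 1.** *For $1\le j\le M$, let $T_j$ be $\mu_j$-demicontractive and linearly regular, let $Q_j=\operatorname{Fix}(T_j)$ be a closed affine subspace, and let $0<\gamma_j<1-\mu_j$. Assume that $\Gamma\ne\emptyset$ and that $\{L_n\}$ is positive and nondecreasing. Then, for every $x_0$, the sequence (2) converges weakly to $P_\Gamma x_0$. If (3) holds, it converges strongly.*

**Proof.** We may assume $A\ne0$. Let $z=P_\Gamma x_0$ and $a_n=\sqrt{\rho_n}\|r_n\|$. Demicontractivity shows that $A^*r_n\neq0$ when $r_n\ne0$. It also gives, with $j=j(n)$,
$$\|x_{n+1}-x_n\|^2\le\gamma_ja_n^2,\qquad\|x_{n+1}-z\|^2\le\|x_n-z\|^2-(1-\mu_j-\gamma_j)a_n^2.$$
When $r_n\ne0$, we have $\rho_n\ge\min\{L_0,\gamma_j/\|A\|^2\}$. So $a_n$, $\|r_n\|$ and $\|x_{n+1}-x_n\|$ are square summable. By linear regularity and the cyclic order,
$$b_n:=\max_j\operatorname{dist}(Ax_n,Q_j)\le C\sum_{i=n}^{n+M-1}\big(\|r_i\|+\|x_{i+1}-x_i\|\big).$$
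Hence $b_n$ is square summable as well, and every weak cluster point of $\{x_n\}$ belongs to $\Gamma$.

The affine function $q\mapsto\langle r_i,Ax_i-q\rangle$ is nonnegative on $Q_{j(i)}$. Therefore $r_i\perp Q_{j(i)}-Q_{j(i)}$. It follows that $x_n-z\perp\Gamma-\Gamma$ for all $n$, so the only weak cluster point is $z$.

The same orthogonality gives $|\langle r_i,A(x_n-z)\rangle|\le\|r_i\|b_n$. With $g_n=n^{-1}\sum_{i<n}a_i$, we obtain
$$\begin{aligned}\|x_n-z\|^2&=\langle x_0-z,x_n-z\rangle-\sum_{i<n}\rho_i\langle r_i,A(x_n-z)\rangle\\&\le\langle x_0-z,x_n-z\rangle+n\sqrt{L_n}\,b_ng_n.\end{aligned}$$
By Lemma 1, $\sum b_ng_n<\infty$. So (3) forces $\liminf n\sqrt{L_n}\,b_ng_n=0$, and hence $\liminf\|x_n-z\|=0$. Since $\|x_n-z\|$ is nonincreasing, $x_n\to z$. □

**Theorem 2.** *Let $0<\gamma<2$ and $M\ge16$. Let $\{L_n\}$ be a positive nondecreasing sequence satisfying (4). Then there are separable Hilbert spaces $H_1,H_2$, a bounded linear operator $A$, closed linear subspaces $Q_1,\dots,Q_M$ and a point $x_0$ such that the sequence (2), with $T_j=P_{Q_j}$ and $\gamma_j=\gamma$, has the following properties:*

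1. *$\gamma\|r_n\|^2\le L_n\|A^*r_n\|^2$ for every $n$, so it coincides with the untruncated iteration;*
2. *it converges weakly, but not strongly.*

**Proof.** We construct the data of Lemma 4 with $m=7$.

*Step 1. Parameters.* Condition (4) implies $L_n\to\infty$. For large $k$, let $d_k'$ be the largest integer $d$ with $4^dd^7\le L_{2^k}$. By maximality,
$$2^{-d'_k}\le C\frac{(\log L_{2^k})^{7/2}}{\sqrt{L_{2^k}}},$$
which is summable by (4) and Cauchy condensation. Starting from the value $1$ at a large index, define
$$d_{k+1}=\min\{d_k+1,\ d'_{k+1},\ \lceil2\log_2(k+1)\rceil\}.$$
This sequence is nondecreasing. Put
$$\delta_k=2^{-d_k},\qquad\ell_k=4^{d_k}d_k^7,\qquad\lambda_k=2^{-k}\delta_kd_k^{-4},\qquad\eta_k=2^{-k/200}.$$
Since $\delta_{k+1}\le\delta_k/2+2^{-d'_{k+1}}+(k+1)^{-2}$, we have $\sum\delta_k<\infty$. For large $k$, we also have
$$\ell_k\le L_{2^k},\qquad\delta_k\ge\tfrac12k^{-2},\qquad2\le\lambda_k/\lambda_{k+1}\le5.$$
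In the network of depth $d_k$, all masses, weights and periods are at most $2^{O(d_k^2)}=2^{o(k)}$.

We fix a large integer $k_0$. The estimates below hold once $k_0$ is large enough, and their constants do not depend on it.

*Step 2. Operators.* Let $H$ be the orthogonal sum, over $i\ge k_0/2$, of lines $\mathbb Re_i$, with $\|e_i\|=1$, and spaces $Z_i$. Here $Z_i$ consists of the node vectors of the network of depth $d_i$, with squared norm $\eta_i^2\sum_vc_v|z_v|^2$. If $h_i$ is the coordinate along $e_i$, the input of network $i$ is $\xi_i=h_i+\mathrm ih_{i+1}$. Denote its energies by $\mathcal E_r^i$.

Put $\Lambda=2^{2000}$. Let $B_1,\dots,B_7$ be the operators whose quadratic forms are obtained by adding $\sum_i(\lambda_i/\ell_i)h_i^2$ to each of
$$\sum_i\lambda_i\mathcal E_r^i\ \ (r=1,2,3,4),\qquad\sum_{i\text{ even}}\lambda_i\mathcal E_0^i,\qquad\sum_{i\text{ odd}}\lambda_i\mathcal E_0^i,\qquad5\Lambda^6\sum_i\lambda_ih_i^2.$$
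The terms with index $i$ have operator norm at most $C\lambda_i\eta_i^{-2}\le C2^{-0.99i}$, so the $B_j$ are bounded. Let $V_k$ be the closed span of the $e_i$ and $Z_i$ with $i\ge0.99k$, and let $\Pi_k=P_{V_k}$. Then

$$\|B_j\Pi_k\|\le C2^{-0.98k}.\tag{18}$$

*Step 3. The sequence.* For $k\ge k_0$, call the time interval $[2^k,2^{k+1})$ phase $k$. Divide it into $2^{d_k}$ equal subintervals, numbered from zero.

On subinterval $\nu$, let $u_1(t),\dots,u_4(t)$ follow schedule $\nu$ of network $k$, in the time variable $\lambda_k\eta_k^{-2}t$. Of $B_5$ and $B_6$, give the one containing $\mathcal E_0^k$ the weight $\ell_k$, and the other the weight $1$. This defines $u_5,u_6$. Let $u_7=1$, and put
$$\mathcal B(t)=\sum_{j=1}^7u_j(t)B_j.$$

For integers $t\ge t_0:=2^{k_0}$, use the round (9) with
$$\tau_j(t)=\frac1{1+\theta}\Big(\int_t^{t+1}u_j(s)\,ds-\frac12\Big)\ge\frac14.$$
The total step size applied to $B_j$ in this round is $\int_t^{t+1}u_j$. Starting from $x_0=e_{k_0}$, define
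$$x_{n+1}=\Pi_k(x_n-\rho_nF_nx_n),$$
where $k$ is the phase containing step $n+1$. The projections discard old coordinates, on which long steps could be unstable. They define the errors $\varepsilon_n$. As the spaces $V_k$ decrease, $\varepsilon_n\perp x_l$ for $l>n$.

In phase $k$ we have $\rho_n\le\ell_k=2^{o(k)}$. By (18), each $\Pi_k(I-\rho_nF_n)$ is nonexpansive on $V_k$, and condition (a) of Lemma 4 holds. The product $U_t$ of these maps over round $t$ satisfies

$$\Big\|U_t-\Pi_k\Big(I-\int_t^{t+1}\mathcal B(s)\,ds\Big)\Big\|_{V_k\to V_k}\le2^{-1.9k}.\tag{19}$$

Write $x(t)$ for the first iterate of round $t$. Then $x(t+1)=U_tx(t)$, except that $\Pi_{k+1}$ is also applied at the end of the phase.

*Step 4. The sequence follows quarter circles.* Fix subinterval $\nu$ of phase $k$, write $G=G_\nu$, and identify $\operatorname{span}(e_k,e_{k+1})$ with $\mathbb C$. A vector $\xi$ in this plane supplies nonzero inputs only to networks $k-1,k,k+1$. Let $\Phi(t)\xi$ consist of their responses to the current weights, extended periodically. By (7), $\|\Phi(t)\|\le\eta_k2^{o(k)}$.

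For constant $\xi$, the node equations (5) give

$$\Big(\frac d{dt}+\mathcal B(t)\Big)(\xi+\Phi(t)\xi)=\lambda_kJ(t)\xi+N(t)\xi.\tag{20}$$

Here $J(t)\xi=\ell_k(\xi-z_0(t))$ comes from the gate of network $k$. It has mean $G\xi$, and $\|J\|\le2\ell_k$. The remainder $N$ comes from the diagonal terms and from the two neighbouring gates, which have weight one. So $\|N\|\le C\lambda_k$, by (7).

Let $\Psi(t)$ be the integral of $\lambda_k(J-G)$ from the start of the subinterval. The period of $J$ is at most $\lambda_k^{-1}\eta_k^22^{o(k)}$, so $\|\Psi\|\le\eta_k^22^{o(k)}$.

Define a continuous curve on the phase by $\xi(2^k)=e_k$ and $\dot\xi=-\lambda_kG_\nu\xi$ on subinterval $\nu$. Each subinterval has length $2^k\delta_k$, and $\lambda_k2^k\delta_k=d_k^3/\ell_k$. Lemma 3 therefore gives

$$\|\xi(2^{k+1})-e_{k+1}\|\le C\delta_k.\tag{21}$$

Put $X=(I+\Phi)(I-\Psi)\xi$. Since $\frac d{dt}[(I-\Psi)\xi]=\lambda_k(\Psi G-J)\xi$, formula (20) yields
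$$\dot X+\mathcal BX=N(I-\Psi)\xi+\lambda_k\big(\Psi G-J\Psi+\Phi(\Psi G-J)\big)\xi.$$
The right side has norm at most $C\lambda_k$. Both $\|X-\xi\|$ and the jumps of $X$ between subintervals are at most $\eta_k2^{o(k)}$. Also, $X$ takes values in $V_k$.

By (18) and (19), $\|X(t+1)-U_tX(t)\|$ is at most $C(\lambda_k+2^{-1.9k})$ plus twice the total size of the jumps in $[t,t+1]$. Summed over the phase, these errors are at most
$$C2^k\lambda_k+C2^{-0.9k}+\eta_k2^{o(k)}\le C\delta_k.$$
Since every $U_t$ is nonexpansive,
$$\|x(t)-\xi(t)\|\le\|x(2^k)-e_k\|+C\delta_k\qquad(2^k\le t\le2^{k+1}).$$
The final projection $\Pi_{k+1}$ does not affect this bound, because it fixes $\xi(2^{k+1})$.

By (21) and $\sum\delta_k<\infty$, we can choose $k_0$ so that $\|x(t)-\xi(t)\|\le1/4$ in every phase. In particular, $\|x(2^k)-e_k\|\le1/4$ for all $k$, so $\{x_n\}$ is not Cauchy.

The norm of $\xi(t)$ is nonincreasing within a phase, so (21) shows that it is at least $3/4$. Thus $h_k^2+h_{k+1}^2\ge1/4$ at $x(t)$, and
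$$\langle B_jx(t),x(t)\rangle\ge\frac{\lambda_{k+1}}{4\ell_{k+1}}\ge t^{-1.1}.$$
This is condition (b).

*Step 5. The discarded coordinates are small.* We use exponential weights, in the manner of Agmon [19]. During phase $k$, group the coordinates into blocks
$$Y_i=\begin{cases}Z_i\oplus\operatorname{span}(e_i,e_{i+1}),&i\equiv k\pmod2,\\ Z_i,&i\not\equiv k\pmod 2.\end{cases}$$
Let $W$ multiply $Y_i$ by $W_i=\Lambda^{\max\{k-i,0\}}$. We claim that

$$\langle\mathcal B(t)x,W^2x\rangle\ge c\sum_i\lambda_iW_i^2\|P_{Y_i}x\|^2\qquad(x\in V_k).\tag{22}$$

A term of the quadratic form that involves only $Y_i$ contributes $W_i^2$ times its value. The only terms joining different blocks are the gates with $i\not\equiv k$. They have weight one and join adjacent blocks. For real $a,h$ and $s\in[\Lambda^{-2},\Lambda^2]$,
$$(a-h)(a-sh)\ge\tfrac12(a-h)^2-\tfrac12\Lambda^4h^2.$$
So such a gate contributes at least $\frac12\lambda_iW_i^2(|z_0-\xi_i|^2-\Lambda^4|\xi_i|^2)$. Each $h_i$ occurs in at most one such gate, and $\lambda_i\le5\lambda_{i+1}$. Half of the contribution of $B_7$ therefore absorbs all the negative terms.

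What remains is at least $c\sum_i\lambda_iW_i^2(|\xi_i|^2+\sum_r\mathcal E_r^i)$. By (6),
$$\|P_{Z_i}x\|^2\le\eta_i^22^{o(i)}\Big(|\xi_i|^2+\sum_r\mathcal E_r^i\Big),$$
and (22) follows.

The $B_j$ couple only adjacent blocks, so $\|W\Pi_kB_j\Pi_kW^{-1}\|\le C2^{-0.98k}$. Expanding the product $U_t$ and using (22), we get
$$\|WU_tx\|^2\le(1+2^{-1.9k})\|Wx\|^2-c\sum_i\lambda_iW_i^2\|P_{Y_i}x\|^2.$$
Put $\beta=k2^{-k}$. For $i\le k-\sqrt k$ we have $c\lambda_i\ge2\beta$. For the other indices, $W_i\le\Lambda^{\sqrt k}$. Hence, when $\|x\|\le1$,
$$\|WU_tx\|^2\le(1-\beta)\|Wx\|^2+2\beta\Lambda^{2\sqrt k}.$$
Over a whole phase, the factors $1-\beta$ multiply to at most $e^{-k}$. Passing to the weights of the next phase multiplies the squared norm by at most $\Lambda^4$. By induction on $k$, we have $\|Wx(t)\|\le C\Lambda^{\sqrt k}$. The same bound, with a larger constant, holds for the iterates inside each round.

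The error $\varepsilon_n$ depends only on coordinates of $x_n$ with index at most $0.99k+2$. Their weights are at least $\Lambda^{0.01k-2}$. Therefore
$$\|\varepsilon_n\|\le C\ell_k\Lambda^{\sqrt k-0.01k}=2^{-20k+o(k)}\le t^{-10}.$$
This completes condition (c).

*Step 6. Conclusion.* Lemma 4 provides $A_1,\dots,A_{16}$ and $\{\hat x_n\}$. Put $A=(A_1,\dots,A_{16})$ and $Q_j=\{y:y_j=0\}$. Then $\{\hat x_n\}$ is the untruncated iteration (2) for these subspaces, and it is not Cauchy.

A step $n$ in a phase $k>k_0$ satisfies $n\ge16(2^k-2^{k_0})\ge2^k$. Hence $\rho_n\le\ell_k\le L_{2^k}\le L_n$. Replacing $A$ by $sA$, with $s\ge1$, leaves the iterates unchanged and divides all step sizes by $s^2$. A large $s$ gives $\rho_n\le L_n$ in the first phase as well.

For $M>16$, add the subspaces $Q_{17}=\dots=Q_M=H_2$. This inserts idle steps and can only increase the indices of the other steps. Weak convergence follows from Theorem 1. □

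The following remarks compare these theorems with earlier work.

**Remark 1.** *The strong convergence results of [13,14] use a bounded truncation. For linear equations with exact data, Theorem 1 allows unbounded levels such as $L_n=\log^2(n+2)$. Those papers also treat nonlinear equations and noisy data, which we do not. Testing against an iterate with a small residual is a classical device [15]. Hardy's inequality is what produces the square root in (3).*

**Remark 2.** *Hundal's example [9] uses a convex cone that is not a subspace. The examples in [16–18] use subspaces in a nonperiodic order. In Theorem 2 the sets are subspaces and the order is cyclic. A sufficiently small constant step gives strong convergence on the same problem, by Theorem 1 with a small constant $L_n$.*

**Remark 3.** *Conditions (3) and (4) leave a gap, which includes $L_n$ of order $(\log n)^2(\log\log n)^p$ with $2<p\le9$. We have not determined the threshold for fewer than sixteen constraints. Theorem 2 concerns a suitably chosen starting point and makes no claim about typical ones.*

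## 4. Applications

We now apply the two theorems to linear systems, null point problems and the viscosity algorithm.

### 4.1. Systems of Linear Equations

Consider a consistent system $A_jx=b_j$, $1\le j\le M$, with bounded linear operators between Hilbert spaces. Closed affine constraints on $x$ can be included as further equations. The truncated projective Landweber–Kaczmarz method is

$$x_{n+1}=x_n-\min\Big\{L_n,\ \gamma\frac{\|A_jx_n-b_j\|^2}{\|A_j^*(A_jx_n-b_j)\|^2}\Big\}A_j^*(A_jx_n-b_j),\qquad j=j(n),\tag{23}$$

with $x_{n+1}=x_n$ when the residual vanishes.

**Theorem 3.** *Let $0<\gamma<2$, $M\ge16$, $p\ge0$ and $L_n=(\log(n+2))^p$. Then (23) converges strongly for every consistent system of $M$ equations and every starting point if and only if $p\le2$.*

**Proof.** Take $A=(A_1,\dots,A_M)$, and let $T_j$ be the projection onto $\{y:y_j=b_j\}$. Then (23) is (2). For $p\le2$, condition (3) holds and Theorem 1 applies. For $p>2$, condition (4) holds, and Theorem 2 gives a counterexample with the equations $(I-P_{Q_j})Ax=0$. □

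### 4.2. Multiple-Sets Split Common Null Point Problem

Let $K_1,\dots,K_M$ be maximal monotone operators on $H_2$. We seek $z$ with $0\in K_j(Az)$ for all $j$, and use (2) with $T_j=(I+K_j)^{-1}$ and $\gamma_j=\gamma\in(0,2)$.

**Theorem 4.** *Suppose that this problem has a solution, that each $K_j^{-1}(0)$ is affine, and that, for some $\kappa$,*
$$\operatorname{dist}(y,K_j^{-1}(0))\le\kappa\|w\|\qquad\text{whenever }w\in K_j(y).$$
*Let $\{L_n\}$ be positive and nondecreasing. Under (3), the iterates converge strongly to the solution nearest to $x_0$. Under (4), for each $M\ge16$ there are a problem of this kind and a starting point for which they do not converge strongly.*

**Proof.** The resolvent $T_j$ is $(-1)$-demicontractive, with fixed point set $K_j^{-1}(0)$. Since $y-T_jy\in K_j(T_jy)$, it is linearly regular with constant $1+\kappa$. So Theorem 1 applies. For the second assertion, let $K_j$ be the normal cone operator of the subspace $Q_j$ in Theorem 2. Its resolvent is $P_{Q_j}$. □

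### 4.3. The Viscosity Algorithm

In the algorithm of [8], take the domain mappings to be the identity and the contraction to be zero. Take $T_j=P_{Q_j}$, regarded as $0$-demicontractive. Up to a shift of indices, the algorithm becomes

$$v_{n+1}=(1-\alpha_n)\big(v_n-\rho_nA^*(I-P_{Q_{j(n)}})Av_n\big),\tag{24}$$

where $\rho_n$ is the untruncated step size at $v_n$ with $\gamma=1/2$. The hypothesis $\sum\alpha_n=\infty$ in [8] serves to select a particular solution. It is also needed for strong convergence itself, even for subspaces.

**Theorem 5.** *There are a bounded operator $A$, sixteen closed linear subspaces and a point $v_0$ such that, for any sequence $\{\alpha_n\}\subset(0,1)$, the iteration (24) converges strongly if and only if $\sum\alpha_n=\infty$.*

**Proof.** Take the example of Theorem 2 with $\gamma=1/2$, and put $v_0=x_0$. The self-adaptive step is positively homogeneous as a map of the iterate. Hence $v_n=\pi_nx_n$, where $\pi_n=\prod_{i<n}(1-\alpha_i)$. If $\sum\alpha_n=\infty$, then $\pi_n\to0$ and so $v_n\to0$. Otherwise $\pi_n$ has a positive limit, and $\{v_n\}$ does not converge strongly because $\{x_n\}$ does not. □
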